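\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\tu}{\bar{\tau}}
\newcommand{\upsi}{\underline{\psi}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\title{Flocking and milling for the delayed Cucker-Smale model\\ with singular influence functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker-Smale model with time delay when the influence function has a heavy tail but is unbounded at the origin. For delays bounded above and away from zero, every global solution whose initial velocities lie in an open half-space through the origin flocks exponentially, whatever the singularity. For a constant delay and a nonincreasing influence function that is square integrable at the origin, the velocities always converge to a common limit. In contrast, an arbitrarily small delay can destroy unconditional flocking. On the line, with constant delay, flocking holds for all group sizes and data if and only if the singularity is integrable. In dimension at least two, with constant delay, at least three agents and a strictly decreasing weight with singularity $r^{-\alpha}$, $\alpha>1$, the group can circulate forever arbitrarily near any closed curve. Such mills also exist for the weight $1/r$. Finally, among nonincreasing heavy-tailed weights, unconditional flocking under time variable delays holds exactly for the bounded ones.
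\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34D05, 34K25, 92D50.\\
\textbf{Keywords:} Cucker-Smale model, time delay, singular weight, flocking, milling.

\section{Introduction}

In the Cucker-Smale model \cite{CS}, each agent adapts its velocity to those of the others, at a rate $\psi$ that depends on their distance. For nonincreasing $\psi$, a nonintegrable tail forces flocking for all initial data \cite{HL}. The size of $\psi$ near the origin plays no role in this result, and singular weights $\psi(r)=r^{-\alpha}$ have received much attention (see the survey \cite{MMPZ}). They prevent collisions when $\alpha\geq1$ \cite{ACHL,CCMP}, while for $\alpha<1/2$ the model is well posed with absolutely continuous velocities \cite{Pes}. In particular, the weight $1/r$ gives both collision avoidance and unconditional flocking.

A second line of research takes into account the time that information needs to reach an agent. After flocking results that restrict the delay or the data \cite{CH,CL,PT}, Rodriguez Cartabia \cite{RC} proved unconditional flocking for every constant delay. Continelli \cite{Con} extended this to every bounded continuous delay $\tau(t)\geq0$ and every positive, bounded, continuous $\psi$ with $\int_0^\infty\min_{[0,r]}\psi\,dr=\infty$. Later works treat networks with communication failures \cite{CCP}, reaction delays \cite{CHP} and finite signal speed \cite{HRC}, again with bounded interaction rates. The bound matters: the decay rate in \cite{Con} is exponentially small in $\|\psi\|_\infty\sup\tau$. We know of no result on the model of \cite{RC,Con} with a singular weight.

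In this paper, we ask whether the boundedness of $\psi$ is only a need of the method. We show that it is not. An agent can attach itself to the delayed image of another one, and a closed chain of such attachments can replay its own past forever. This produces mills, a pattern usually obtained from self-propulsion and attraction \cite{DCBC}, by alignment alone. We also give general conditions that exclude this mechanism, by arguments that need no upper bound on the weights.

Let $x_i(t),v_i(t)\in\R^d$ be the position and velocity of agent $i=1,\dots,N$, with $N\geq2$. We consider
\begin{equation}\label{cs}
\dot x_i(t)=v_i(t),\qquad \dot v_i(t)=\sum_{j\neq i}F_{ij}(t),\qquad F_{ij}(t):=a_{ij}(t)\bigl(v_j(\sigma(t))-v_i(t)\bigr),\qquad t>0,
\end{equation}
where
$$\sigma(t):=t-\tau(t),\qquad y_{ij}(t):=x_j(\sigma(t))-x_i(t),\qquad a_{ij}(t):=\frac{\psi(|y_{ij}(t)|)}{N-1}.$$
The delay is continuous and satisfies
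\begin{equation}\label{delay}
0<\tl\leq\tau(t)\leq\tu .
\end{equation}
The influence function $\psi:(0,\infty)\to(0,\infty)$ is continuous and bounded on $[1,\infty)$. For definiteness, $\psi(0):=\psi(0^+)$ if this limit exists and is finite, and $\psi(0):=\psi(1)$ otherwise. The tail condition of \cite{Con} takes the form
\begin{equation}\label{tail}
\int_1^\infty\upsi(r)\,dr=\infty,\qquad \upsi(r):=\inf_{0<s\leq r}\psi(s).
\end{equation}

The initial data are $x_i\in C^1([-\tu,0])$, with $v_i=\dot x_i$. A \emph{solution} consists of functions $x_i\in C^1([-\tu,\infty))$ such that, on $[0,\infty)$, the $v_i$ are locally absolutely continuous, the $F_{ij}$ are locally integrable and \eqref{cs} holds a.e. Thus solutions are global by definition. A solution is \emph{classical} if $y_{ij}(t)\neq0$ for all $t\geq0$ and $i\ne j$. We set
$$d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|,$$
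$$\K(t):=\operatorname{conv}\{v_i(s):\ 1\le i\le N,\ t-\tu\leq s\leq t\}.$$

\begin{defn}
A solution exhibits \emph{asymptotic flocking} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{defn}
Let $\tau$ be constant. An $N\tau$-periodic curve $\Gamma\in C^1(\R;\R^d)$ is \emph{admissible} if $\Gamma(t+k\tau)\neq\Gamma(t)$ for all $t$ and $1\leq k\leq N-1$. A solution \emph{mills along} an admissible curve $\Gamma$ if, for all $i,j$, as $t\to\infty$,
$$v_i(t)-\dot\Gamma(t+i\tau)\to0,\qquad x_i(t)-x_j(t)-\Gamma(t+i\tau)+\Gamma(t+j\tau)\to0 .$$
\end{defn}

For a milling solution $d_V$ does not tend to zero, since otherwise $\dot\Gamma$, and hence $\Gamma$, would be $\tau$-periodic. Our first two results are positive.

\begin{thm}[Flocks in motion]\label{moving}
Assume \eqref{delay} and \eqref{tail}. If a solution satisfies $0\notin\K(t_*)$ for some $t_*\geq0$, then $d_X$ is bounded and all the velocities converge exponentially to a common limit $v_\infty\neq0$.
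\end{thm}

\begin{thm}[Unconditional alignment]\label{weak}
Let $\tau>0$ be constant and let $\psi$ be nonincreasing, with
$$\int_0^1\psi^2\,dr<\infty,\qquad\int_1^\infty\psi\,dr=\infty .$$
Then a solution exists for all initial data with absolutely continuous velocities. For every solution, all the velocities converge to a common limit $v_\infty$. If $v_\infty\neq0$, the convergence is exponential and $d_X$ is bounded.
\end{thm}

On the line, the threshold can be located exactly.

\begin{thm}[The line]\label{line}
Let $d=1$, let $\tau>0$ be constant and let $\int_1^\infty\psi=\infty$.
\begin{enumerate}
\item[(i)] If $\int_0^1\psi<\infty$, every solution exhibits asymptotic flocking.
\item[(ii)] If $\int_0^1\psi=\infty$ and $N\geq4$, a nonempty $C^1$-open set of initial data produces classical solutions with $d_X$ unbounded.
\end{enumerate}
\end{thm}

In higher dimension, even the alignment of the velocities fails. Call an $N\tau$-periodic curve $\gamma$ \emph{attainable} if, for each $\eps>0$, some classical solution mills along a curve $\Gamma$ with $\|\Gamma-\gamma\|_{C^1}<\eps$.

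\begin{thm}[Mills]\label{mills}
Let $d\geq2$ and let $\tau>0$ be constant.
\begin{enumerate}
\item[(i)] Let $N\geq3$ and $\psi\in C^1(0,\infty)$, with $\psi'<0$ and $\psi(r)=r^{-\alpha}$ near $0$, for some $\alpha>1$. Then every $N\tau$-periodic $C^1$ curve is attainable.
\item[(ii)] Let $N\geq2$ and $\psi(r)=1/r$. If $\gamma\in C^3$ is admissible and $\ddot\gamma$ never vanishes, then $\lambda\gamma$ is attainable for all large $\lambda$.
\end{enumerate}
\end{thm}

Finally, if the delay may vary, however slightly, no singularity is harmless.

\begin{thm}[Necessity of boundedness]\label{var}
Let $0<\tl<\tu$. If $\psi(r)\to\infty$ as $r\to0$, there are a continuous delay satisfying \eqref{delay} and a classical solution, with $N=2$ and $d=1$, such that $\limsup_{t\to\infty}d_V(t)>0$. Consequently, for a nonincreasing $\psi$ with $\int_1^\infty\psi=\infty$, asymptotic flocking holds for all $N$, $d$, delays \eqref{delay} and solutions if and only if $\psi$ is bounded.
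\end{thm}

\begin{oss}
Theorem \ref{moving} is an a priori statement and does not assert global existence. Its constants depend on $N$, but not on the size of $\psi$ near the origin, so they are uniform under truncation of the singularity. The mills of Theorem \ref{mills} come from specially chosen data, and we do not claim that they are stable. For constant delay and $d\geq2$, two questions remain open: unconditional alignment for singularities $r^{-\alpha}$ with $1/2\leq\alpha<1$, and the boundedness of $d_X$ in Theorem \ref{weak} when $v_\infty=0$.
\end{oss}

Section 2 contains our two main tools, a backward path estimate and a Liouville-type lemma. The five theorems are then proved, in order, in Sections 3--7.

\section{Preliminaries}

We start with the maximum principle, which for bounded weights is in \cite{RC,Con}. For scalar functions $u_i$ we write $w_{ij}(t):=u_j(\sigma(t))-u_i(t)$.

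\begin{lem}\label{max}
Let $u_i$ be continuous on $[t_0-\tu,\infty)$ and locally absolutely continuous on $[t_0,\infty)$, with $\dot u_i=\sum_{j\neq i}f_{ij}$ and $f_{ij}w_{ij}\geq0$ a.e. Then all the $u_i$ stay between their overall minimum and maximum on $[t_0-\tu,t_0]$.
\end{lem}
\begin{proof}
Let $M$ be that maximum. On $[t_0,t_0+\tl]$ we have $u_j(\sigma(t))\leq M$, so $\dot u_i\leq0$ a.e.\ on $\{u_i>M\}$. Hence $u_i\leq M$ on this interval. Now iterate, and apply the result to $-u_i$.
\end{proof}

Taking projections of the velocities, we see that the sets $\K(t)$ are nonincreasing. In particular, $|v_i|\leq R:=\max_{\K(0)}|\cdot|$, and $D(t):=\operatorname{diam}\K(t)$ is nonincreasing.

We now introduce some notation. Assume \eqref{tail}, fix $m_0\in(0,R]$ and put
\begin{equation}\label{const}
\rho:=\frac{m_0\tl}2,\quad \eta:=\frac\rho R,\quad K:=\sup_{r\geq\min\{\rho,1\}}\psi(r),\quad L:=(N+2)\tu,\quad T:=2L+3\tu .
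\end{equation}
Given $t_0\geq0$, let
\begin{equation}\label{mu}
\mu:=\frac{\upsi(r)}{N-1}\quad\text{for some }r\geq1+d_X(t_0)+3RT .
\end{equation}
Then $0<\mu\leq K/(N-1)$, and $a_{ij}\geq\mu$ on $[t_0,t_0+T]$.

\begin{defn}
A \emph{gauge} at $t_0$ is a family $g_i(t)=\langle v_i(t),\omega\rangle-\min_{\K(t_0)}\langle\cdot,\omega\rangle$, where $|\omega|=1$. Agent $i$ is \emph{free} at time $t$ if $|y_{ij}(t)|\geq\rho$ for all $j\neq i$. It is \emph{forced by} $j\neq i$ at time $t$, for the gauge $g$, if $|y_{ij}(t)|\leq\rho$ and $g_j(\sigma(t))\leq g_i(t)$.
\end{defn}

A gauge is nonnegative on $[t_0-\tu,\infty)$. At a.e.\ $t\in[t_0,t_0+T]$ at which $i$ is free or is not forced,
\begin{equation}\label{super}
\dot g_i(t)\geq-Kg_i(t)+\mu\sum_{j\neq i}g_j(\sigma(t)).
\end{equation}
Indeed, for each $j$, either $\mu\leq a_{ij}\leq K/(N-1)$, or $g_j(\sigma)-g_i>0$ and $a_{ij}$ can be replaced by $\mu$.

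\begin{lem}[Backward path]\label{path}
Let $g$ be a gauge at $t_0$, let $i$ be an agent and let $t\in[t_0+T-\tu,t_0+T]$. Starting from $(k_0,s_0)=(i,t)$, let $r_l$ be the last time in $[t_0,s_l]$ at which $k_l$ is forced, say by $k_{l+1}$, and let $s_{l+1}=\sigma(r_l)$. Stop if $s_{l+1}<t_0$, or if there is no such time, in which case $r_l:=t_0$. Set $W=\bigcup_l[r_l,s_l]$ and $k(s)=k_l$ on $[r_l,s_l]$. Then
\begin{equation}\label{P}
\max_{s\in W}g_{k(s)}(s)\leq e^{KT}g_i(t),\qquad \mu\int_W\sum_{j\neq k(s)}g_j(\sigma(s))\,ds\leq e^{KT}g_i(t).
\end{equation}
Moreover, suppose that, for some unit vector $e$, every agent $k\in k(W)$ satisfies $\langle v_k,e\rangle\geq m_0$ on $[t_0,t]$. Then
\begin{equation}\label{wait}
|W\cap J|\geq\eta\quad\text{for every interval }J\subset[t_0,t]\text{ of length }L.
\end{equation}
\end{lem}
\begin{proof}
The times at which an agent is forced form a closed set, and each gap $(s_{l+1},r_l)$ has length in $[\tl,\tu]$. So the construction is well defined and finite. Let $G(s)=e^{K(s-t_0)}g_{k(s)}(s)$. By \eqref{super}, $\dot G\geq\mu\sum_{j\neq k_l}g_j(\sigma)$ a.e.\ on $[r_l,s_l]$, while $G(s_{l+1})\leq G(r_l)$ by the definition of forcing. This gives \eqref{P}.

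If $J$ contains fewer than $N$ entire gaps, it meets at most $N+1$ gaps, so $|W\cap J|\geq\tu\geq\eta$. Otherwise it contains $N$ consecutive gaps, and two of the $N+1$ adjacent agents coincide, say $k_l=k_{l+n}=k$ with $n\geq1$. The position of the path changes by at most $\rho$ across each gap. Hence
$$2n\rho=m_0n\tl\leq|x_k(r_l)-x_k(s_{l+n})|\leq n\rho+R\,|W\cap J|,$$
which gives \eqref{wait}.
\end{proof}

In the rest of this section the delay is constant, so that $\dot y_{ij}=v_j(\cdot-\tau)-v_i$. For power weights, the next estimate requires $\alpha<1/2$, as does the undelayed theory of \cite{Pes}.

\begin{lem}\label{L2}
Let $\psi$ be nonincreasing with $\int_0^1\psi^2<\infty$. For every solution there are $B>0$ and numbers $\vartheta(k)\to0$ as $k\to\infty$ such that, for all intervals $I\subset[\tau,\infty)$ of length $\tau$ and all large $k$,
\begin{equation}\label{UI}
\|F_{ij}\|_{L^2(I)}\leq B,\qquad\int_I|F_{ij}|\,\mathbf 1_{\{\psi(|y_{ij}|)>k\}}\,dt\leq\vartheta(k).
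\end{equation}
If the initial velocities are absolutely continuous, this holds for $I\subset[0,\infty)$, uniformly with respect to the truncations $\min\{\psi,l\}$ of $\psi$.
\end{lem}
\begin{proof}
For $k\geq\psi(1)$ let $\Theta(k)=\int_0^1\psi^2\mathbf 1_{\{\psi>k\}}$, which tends to $0$. Let $G$ be the odd Lipschitz function with $G'(z)=\min\{\psi(|z|)^2,m\}\mathbf 1_{\{\psi(|z|)>k\}}$, so that $|G|\leq\Theta(k)$. For each coordinate $z$ of $y_{ij}$, an integration by parts gives
$$\int_IG'(z)\dot z^2\,dt=\bigl[G(z)\dot z\bigr]_{\partial I}-\int_IG(z)\ddot z\,dt\leq\Theta(k)\Bigl(4R+\int_I|\ddot y_{ij}|\,dt\Bigr).$$
We have $\psi(|y_{ij}|)\leq\psi(|z|)$ where $z\neq0$, and $\dot z=0$ a.e.\ on $\{z=0\}$. Letting $m\to\infty$ and summing over the coordinates, we get
\begin{equation}\label{ibp}
\int_I|F_{ij}|^2\mathbf 1_{\{\psi(|y_{ij}|)>k\}}\,dt\leq d\,\Theta(k)\Bigl(4R+\int_I|\ddot y_{ij}|\,dt\Bigr).
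\end{equation}
Let $A_n=\sum_i\int_{n\tau}^{(n+1)\tau}|\dot v_i|<\infty$. From \eqref{ibp} with $k=\psi(1)$ we obtain $A_n^2\leq C(1+A_n+A_{n-1})$ for $n\geq1$. Hence $A_n\leq\max\{A_{n-1},C'\}$, so $A_n$ is bounded and \eqref{UI} follows from \eqref{ibp}. For absolutely continuous initial velocities the argument starts at $n=0$. The same constants work for the truncations, which are smaller than $\psi$.
\end{proof}

\begin{defn}
Fix $B>0$, numbers $\vartheta(k)\to0$, and a continuous function $\beta$ with $\beta(0)=0$ and $\beta(w)>0$ for $w\neq0$. Let $\mathcal S$ be the set of locally absolutely continuous $u:\R\to[-B,B]^N$ such that $\dot u_i=\sum_{j\neq i}f_{ij}$, where, for all intervals $I$ of length $\tau$ and all $k$ beyond a fixed value,
\begin{equation}\label{S}
\|f_{ij}\|_{L^2(I)}\leq B,\qquad\int_I\bigl(|f_{ij}|-k|w_{ij}|\bigr)^+dt\leq\vartheta(k),\qquad f_{ij}w_{ij}\geq\beta(w_{ij})\ \text{ a.e.}
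\end{equation}
\end{defn}

By convexity, \eqref{S} is preserved when $u$ converges locally uniformly and $f_{ij}$ converges weakly in $L^2_{loc}$. Thus $\mathcal S$ is translation invariant and compact for locally uniform convergence. Also, $\operatorname{sign}f_{ij}=\operatorname{sign}w_{ij}$ a.e., because the second condition gives $f_{ij}=0$ a.e.\ on $\{w_{ij}=0\}$.

\begin{lem}[Liouville property]\label{liou}
If $u\in\mathcal S$, then all the $u_i$ are equal to the same constant.
\end{lem}
\begin{proof}
The case $N=1$ is trivial. Let $N\geq2$, $M=\sup_{i,t}u_i(t)$, $m=\inf_{i,t}u_i(t)$, and suppose $m<M$. By Lemma \ref{max}, every limit point of $u(\cdot-n\tau)$, as $n\to\infty$, has maximum $M$ and minimum $m$ on each closed interval of length $\tau$. Among the nonempty compact sets of such limit points that are invariant under the shifts by $\pm\tau$, choose a minimal one, $\Omega$. From now on $u\in\Omega$, and $U:=\max_iu_i$.

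\emph{Step 1. For every $s$, $\sup_{n\geq0}U(s+n\tau)=M$.} Suppose that this supremum is $\lambda<M$, and define
$$U_n(\theta):=\max\Bigl\{\lambda,\max_{0\leq\theta'\leq\theta}U(s+n\tau+\theta')\Bigr\},\qquad0\leq\theta\leq\tau .$$
These functions are absolutely continuous, with $U_n(0)=\lambda$ and $U_n(\tau)=M$. On the interval $s+(n+1)\tau+[0,\theta]$, each $u_i$ starts at a value at most $\lambda$, and $\dot u_i\leq0$ a.e.\ where $u_i>U_n(\theta)$. Hence $U_{n+1}\leq U_n$.

For a.e.\ $\theta$ with $U_{n+1}'(\theta)>0$ there is $i$ such that $u_i=U_{n+1}(\theta)$ and $\dot u_i=U'_{n+1}(\theta)$ at time $s+(n+1)\tau+\theta$. At that time $w_{ij}\leq U_n(\theta)-U_{n+1}(\theta)$ for all $j$. Since $f_{ij}\leq kw_{ij}^++(|f_{ij}|-k|w_{ij}|)^+$, we get
$$M-\lambda=\int_0^\tau U_{n+1}'\,d\theta\leq Nk\int_0^\tau(U_n-U_{n+1})\,d\theta+N^2\vartheta(k).$$
The last integral tends to $0$ as $n\to\infty$, because the sequence $U_n$ is monotone and bounded. Letting then $k\to\infty$, we reach a contradiction.

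\emph{Step 2. $U\equiv M$.} First, $U(t)=M$ implies $U(t-\tau)=M$. Otherwise an agent with $u_i(t)=M$ would have $\dot u_i<0$ a.e.\ near $t$, and would exceed $M$ just before $t$. Now fix $s$. By Step 1 and compactness, some element of $\Omega$ has $U(s)=M$, hence $U(s-n\tau)=M$ for all $n\geq0$. A limit of its shifts has $U=M$ on $s+\tau\mathbb Z$. The elements of $\Omega$ with this property form a closed invariant set, which is $\Omega$ by minimality. As $s$ is arbitrary, $U\equiv M$. In the same way, $\min_iu_i\equiv m$.

\emph{Step 3.} For a.e.\ $t$, an agent with $u_i(t)=M$ has $\dot u_i(t)=0$. All the $f_{ij}(t)$ are nonpositive, so they vanish, and $u_j(t-\tau)=M$ for all $j\neq i$. Therefore $u_i(t-\tau)=m$. Thus all the components take values in $\{m,M\}$ a.e., and by continuity they are constant. This contradicts $u_i(t)\neq u_i(t-\tau)$.
\end{proof}

\section{Proof of Theorem \ref{moving}}

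We may assume $t_*=0$. There are a unit vector $e$ and $m_0>0$ such that the nondecreasing function $m(t):=\min_{\K(t)}\langle\cdot,e\rangle$ satisfies $m(0)=m_0$. We use the constants \eqref{const}. Note that \eqref{wait} holds for every backward path.

We claim that there are $\eps,c>0$ such that, for every $t_0\geq0$ and $\mu$ as in \eqref{mu},
\begin{equation}\label{alt}
m(t_0+T)\geq m(t_0)+\eps\mu\qquad\text{or}\qquad D(t_0+T)\leq(1-c\mu)D(t_0).
\end{equation}
Choose $\eps$ so small that $\delta:=\eps e^{KT}\max\{K,1/\eta\}$ satisfies $Te^{KT}\delta<\rho/2$, and suppose that the first inequality fails.

\emph{Step 1. Some agent is free throughout $[t_0,t_0+\tu+L]$.} Let $g$ be the gauge at $t_0$ with $\omega=e$, and set
$$\zeta_i(t):=\langle x_i(t),e\rangle-m(t_0)t,\qquad Z:=\max_i\zeta_i .$$
These functions are nondecreasing on $[t_0-\tu,\infty)$, as $\dot\zeta_i=g_i$. For $t\geq t_0$,
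\begin{equation}\label{jump}
\zeta_j(\sigma(t))-\zeta_i(t)=\langle y_{ij}(t),e\rangle+m(t_0)\tau(t)\geq2\rho-|y_{ij}(t)|.
\end{equation}
Hence $i$ is free whenever $\zeta_i(t)\geq Z(t)-\rho$.

By assumption, $g_i(t)<\eps\mu$ for some $i$ and $t\in[t_0+T-\tu,t_0+T]$. Consider the backward path from $(i,t)$. By \eqref{P}, $g\leq\delta$ along it. By \eqref{P} and \eqref{wait}, there is $r\in W\cap[t-L,t]$ such that, with $k=k(r)$ and $s=\sigma(r)$,
$$g_j(s)\leq\delta\quad\text{for all }j\neq k .$$
Note that $s\geq t_0+\tu+L$. We show that $Z(s)-Z(t_0)\leq\rho$, distinguishing two cases.

\emph{Case I: $\zeta_k(s)\geq Z(s)-\rho/2$.} Follow the path backwards from $(k,r)$. On $W$ the value of $\zeta$ decreases at rate at most $\delta$, and across the gaps it increases, by \eqref{jump}. The path ends at a time in $[t_0-\tu,t_0]$. Thus
$$Z(t_0)\geq\zeta_k(r)-\delta T\geq\zeta_k(s)-\delta T\geq Z(s)-\rho.$$

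\emph{Case II: $\zeta_k(s)<Z(s)-\rho/2$.} Let $s'$ be the first time in $[t_0,s]$ with $Z(s')\geq Z(s)-\rho/2$. Let $t'\in[s',s]$ and let $j$ satisfy $\zeta_j(t')=Z(t')$. Then $\zeta_j\geq Z(s)-\rho/2$ on $[t',s]$, so $j\neq k$ and $j$ is free on this interval. By \eqref{super}, $g_j(t')\leq e^{KT}\delta$. Hence $\dot Z\leq e^{KT}\delta$ a.e.\ on $[s',s]$ and $Z(s)-Z(s')<\rho/2$, which forces $s'=t_0$.

In both cases, an agent $p$ with $\zeta_p(t_0)=Z(t_0)$ is free on $[t_0,s]$.

\emph{Step 2. Contraction.} Now let $g$ be any gauge at $t_0$. By \eqref{super}, $g_p\geq e^{-KT}g_p(t_0)$ on $[t_0,t_0+\tu+L]$. Take the backward path from any $(i,t)$ with $t\in[t_0+T-\tu,t_0+T]$, and let $J=[t_0+\tu,t_0+\tu+L]$. If $k(s)=p$ for some $s\in W\cap J$, we use the first inequality in \eqref{P}. Otherwise we use the second one and \eqref{wait}. In either case,
$$g_i(t)\geq c\mu\,g_p(t_0),\qquad c:=e^{-2KT}\min\{\eta,1/K\}.$$
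The values $g_p(t_0)$ for the directions $\omega$ and $-\omega$ add up to the width of $\K(t_0)$ in direction $\omega$. So every width is multiplied by at most $1-c\mu$. The diameter is the largest width, and \eqref{alt} is proved.

\emph{Step 3. Conclusion.} This is a discrete form of the Lyapunov argument of \cite{HL,RC,Con}. Put
$$D_n=D(nT),\qquad \ell_n=1+d_X(0)+3RT+T\sum_{l<n}D_l,\qquad\mu_n=\frac{\upsi(\ell_n)}{N-1}.$$
Then \eqref{alt} applies with $t_0=nT$ and $\mu=\mu_n$. Since $m$ and $D$ are monotone and bounded, $\sum_n\mu_nD_n<\infty$. Therefore
$$\int_{\ell_0}^{\sup_n\ell_n}\upsi\,dr\leq T\sum_n\upsi(\ell_n)D_n<\infty .$$
By \eqref{tail}, $\ell_n$ is bounded. Hence $d_X$ is bounded and $\inf_n\mu_n>0$. The first alternative in \eqref{alt} can then occur only for a bounded number of indices $n$, so $D_n$ decays exponentially. The nested sets $\K(t)$ shrink to a point $v_\infty\in\K(0)$, which is not $0$. \qed

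\section{Proof of Theorem \ref{weak}}

\emph{Existence.} For the bounded continuous weights $\min\{\psi,l\}$, solutions exist by the method of steps, Peano's theorem and Lemma \ref{max}. By Lemma \ref{L2}, a subsequence converges in $C^1_{loc}$ as $l\to\infty$, and the forces converge weakly in $L^2_{loc}$. Where the limit $y_{ij}$ is nonzero, the forces converge pointwise to the expression in \eqref{cs}. On $\{y_{ij}=0\}$ we have $\dot y_{ij}=0$ a.e. The weak limit also vanishes a.e.\ there, because the bound $\int_I(|F_{ij}|-k|\dot y_{ij}|)^+\leq\vartheta(k)$ passes to the limit. So the limit is a solution.

\emph{Alignment.} Take any solution. If $\bigcap_t\K(t)=\{0\}$, all the velocities tend to $0$. Otherwise, there are a unit vector $e$ and $\delta>0$ with
$$M(t):=\max_{\K(t)}\langle\cdot,e\rangle\geq4\delta\quad\text{for all }t .$$
By Theorem \ref{moving}, it suffices to rule out that $0\in\K(t)$ for all $t$. Assume that this is the case. Put $u_i=\langle v_i,e\rangle$ and $f_{ij}=\langle F_{ij},e\rangle$, and use the constants \eqref{const} with $m_0=\delta$. Call $t_0\geq0$ \emph{good} if each $u_i$ has oscillation less than $\delta$ on $[t_0-\tau,t_0+T]$.

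\emph{Step 1. Every sufficiently long interval contains a good time.} If not, there are sequences $t_n\to\infty$ whose distance from the good times tends to infinity, and along which each $|x_i(t_n)-x_j(t_n)|$ converges in $[0,\infty]$. Choose one with the largest number of infinite limits. By Lemma \ref{L2}, we may assume that $u(t_n+\cdot)$ converges locally uniformly, that $f_{ij}(t_n+\cdot)$ converges weakly, and that
$$d_{ij}(t):=\lim_n|x_i(t_n+t)-x_j(t_n+t)|$$
exists for all $t$. Since the speeds are bounded, $d_{ij}$ is either finite everywhere or identically infinite. In the first case it is bounded. Indeed, if $d_{ij}(s_l)\to\infty$, the times $t_{n_l}+s_l$, with $n_l$ growing fast enough, would give a sequence with one more infinite limit.

The relation $d_{ij}<\infty$ divides the agents into classes. If $\psi(\infty)=0$, the forces between different classes vanish in the limit, while the weights inside a class are bounded below. By \eqref{UI}, the limit of $u$, restricted to one class, belongs to a set $\mathcal S$ with $\beta(w)=cw^2$. If $\psi(\infty)>0$, the same is true for the whole limit. By Lemma \ref{liou}, the limit is constant in time. So $t_n$ is good for large $n$, a contradiction.

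\emph{Step 2. The maximum decreases after each good time.} Let $t_0$ be good, let $\mu$ be as in \eqref{mu} and consider the gauge $g_i=M(t_0)-u_i$. Since $0\in\K(t_0)$, some agent $p$ has $u_p\leq\delta$, hence $g_p\geq3\delta$, on $[t_0-\tau,t_0+T]$.

Let $t\in[t_0+T-\tau,t_0+T]$ and suppose $g_i(t)\leq e^{-KT}\delta$. By \eqref{P}, each agent on the backward path from $(i,t)$ has $u\geq3\delta$ at some time in $[t_0,t]$, and so $u\geq2\delta$ on the whole interval. Thus the path avoids $p$ and \eqref{wait} applies. Then \eqref{P} gives $g_i(t)\geq3\delta\eta e^{-KT}\mu$. As $\mu\leq K$, in every case $g_i(t)\geq c\mu$ for a fixed $c>0$. Since $d_X$ grows at most linearly, we obtain
$$M(t_0)-M(t_0+T)\geq c'\,\psi\bigl(C(1+t_0)\bigr),$$
with $c',C>0$ independent of $t_0$.

By Step 1, there is a sequence of good times whose increments are bounded and at least $T$. Summing along it and using $\int_1^\infty\psi=\infty$, we get $M(t)\to-\infty$, which is absurd. \qed

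\section{Proof of Theorem \ref{line}}

We use the first order reduction, which is well known for the undelayed model on the line \cite{HKPZ,ZZ}.

(i) The function $\Psi(y)=\frac1{N-1}\int_0^y\psi(|r|)\,dr$ is an odd increasing homeomorphism of $\R$. Since $F_{ij}$ is locally integrable, it is the derivative of the locally absolutely continuous function $\Psi(y_{ij})$, as one sees by truncating $\psi$. Hence, for some constants $c_i$,
\begin{equation}\label{first}
\dot x_i(t)=c_i+\sum_{j\neq i}\Psi\bigl(x_j(t-\tau)-x_i(t)\bigr),\qquad t\geq0 .
\end{equation}
We first find a solution of the form $Vt+p_i$, by the classical vanishing discount argument. Let $B=1+\max_i|c_i|$ and $\eps>0$. By the Poincar\'e-Miranda theorem, the system
$$\eps p_i=c_i+\sum_{j\neq i}\Psi(p_j-p_i-\tau\eps p_i),\qquad i=1,\dots,N,$$
has a solution in $[-B/\eps,B/\eps]^N$. Take $i$ with $p_i$ maximal. The sum is at least $-2B$ and each of its terms is at most $\Psi(\tau B)$. So each term is bounded below, and the differences $p_i-p_j$ are bounded independently of $\eps$. Along a sequence $\eps\to0$, these differences converge and all the $\eps p_i$ tend to the same $V$. We obtain numbers $p_i$ such that
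$$V=c_i+\sum_{j\neq i}\Psi(b_{ij}),\qquad b_{ij}:=p_j-p_i-\tau V .$$

By \eqref{first}, the functions $u_i=x_i-Vt-p_i$ satisfy $\dot u_i=\sum_{j\neq i}f_{ij}$, with $f_{ij}=\Psi(b_{ij}+w_{ij})-\Psi(b_{ij})$. By Lemma \ref{max} they are bounded, and so is $d_X$. As $\Psi$ is continuous and strictly increasing, \eqref{S} holds on $[0,\infty)$ for suitable $B,\vartheta,\beta$. By Lemma \ref{liou}, every limit of $u(t_n+\cdot)$ with $t_n\to\infty$ has equal constant components. Therefore $w_{ij}\to0$ and $v_i\to V$.

(ii) Split the agents into two sets $A_+$ and $A_-$, each with at least two elements. Consider the data such that
\begin{equation}\label{sign}
\pm\bigl(x_i(0)-x_j(-\tau)\bigr)>0\qquad\text{for all }i\in A_\pm,\ j\neq i .
\end{equation}
This open set contains $x_i(t)=(t+\tau)V_i$ whenever $\pm V_i>0$ on $A_\pm$. Let $\Phi(r)=\frac1{N-1}\int_1^r\psi$, so that $\Phi(0^+)=-\infty$. As long as no $y_{ij}$ vanishes, the quantity
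$$\pm v_i+\sum_{j\neq i}\Phi(|y_{ij}|),\qquad i\in A_\pm,$$
is constant. The velocities are bounded, so an upper bound on all the $|y_{ij}|$ implies a positive lower bound on all of them. On bounded time intervals such an upper bound is available. Hence the solution is global and classical, and the $y_{ij}$ keep their signs.

If $d_X$ were bounded, we would have $|y_{ij}|\geq\delta>0$ for all times. For distinct $i,j\in A_+$, this gives $x_i(t)\geq x_j(t-\tau)+\delta\geq x_i(t-2\tau)+2\delta$, so $x_i\to+\infty$. Likewise $x_i\to-\infty$ for $i\in A_-$, a contradiction. \qed

\section{Proof of Theorem \ref{mills}}

Indices are taken modulo $N$. Let $\gamma\in C^3$ be admissible and put $\gamma_i(t)=\gamma(t+i\tau)$. Then $\gamma_{i+1}(t-\tau)=\gamma_i(t)$: in this motion, agent $i$ sits on the delayed image of agent $i+1$. The force that this link has to supply is $q_i(t)=q(t+i\tau)$, where
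$$q:=\ddot\gamma-\frac1{N-1}\sum_{k=1}^{N-2}\psi(|\Delta_k|)\dot\Delta_k,\qquad\Delta_k(s):=\gamma(s+k\tau)-\gamma(s).$$
For a classical solution we write
$$\xi_i=x_i-\gamma_i,\qquad y_i=y_{i,i+1}=\xi_{i+1}(\cdot-\tau)-\xi_i,\qquad p_i=F_{i,i+1},\qquad f_i=\sum_{j\neq i,i+1}F_{ij}.$$
Let $h(r)=(N-1)r^\alpha$, with $\alpha=1$ in case (ii). When $y_i$ is small,
\begin{equation}\label{bike}
\dot y_i=h(|y_i|)\,p_i .
\end{equation}
(For $\alpha=1$, the induced equation for $y_i/|y_i|$ is the bicycle equation, see \cite{LT}.) We look for a solution with $y_i\to0$ and $p_i$ close to $q_i$.

\emph{Step 1. Choice of the curve.} In case (ii), replacing $\gamma$ by $\lambda\gamma$ does not change the sum in the definition of $q$. So, for large $\lambda$, the dilated curve satisfies
\begin{equation}\label{c2}
q\neq0,\qquad|\dot q|\leq\tfrac14|q|^2\quad\text{everywhere}.
\end{equation}
In case (i), we show that the admissible $C^3$ curves for which the mean $\bar q$ of $q$ satisfies
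\begin{equation}\label{c1}
\bar q\neq0
\end{equation}
are dense. Admissible curves are dense: add $\operatorname{Re}(\zeta e^{2\pi\mathrm is/(N\tau)})$, $\zeta\in\mathbb C^d$, to a $C^3$ curve. For each $k$ and $s$, the equation $\Delta_k(s)=0$ defines an affine subspace of real codimension $d\geq2$, which depends on $s$ in a $C^1$ way. So almost every $\zeta$ gives an admissible curve.

Next, let $C_k=\int_0^{N\tau}\psi(|\Delta_k|)\dot\Delta_k\,ds$. Since $\Delta_{N-k}(s+k\tau)=-\Delta_k(s)$, we have $C_{N-k}=-C_k$, and \eqref{c1} is equivalent to $C_1\neq0$. The derivative of $C_1$ in the direction of a periodic curve $\varphi$ is
$$\int_0^{N\tau}\bigl(P(s-\tau)-P(s)\bigr)\varphi(s)\,ds,\qquad P:=\dot\Delta_1\nu^{\top}-\langle\nu,\dot\Delta_1\rangle\mathrm{Id},\qquad\nu:=\psi'(|\Delta_1|)\frac{\Delta_1}{|\Delta_1|}\neq0 .$$
If $C_1$ vanished on an open set of admissible $C^3$ curves, then $P(0)=P(-\tau)$ for all of them. But a perturbation supported near $s=\tau$ can keep $\gamma(\tau)$ fixed and change $\dot\gamma(\tau)$ by a small nonzero vector orthogonal to $\nu(0)$. It changes $P(0)$ and, as $N\geq3$, it does not change $P(-\tau)$. This proves the density.

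It remains to show that an admissible $\gamma\in C^3$ is attainable under \eqref{c1} in case (i), and under \eqref{c2} in case (ii). Below, $c$ and $C$ denote positive constants that depend only on $\gamma,\psi,N,\tau$.

\emph{Step 2. Straightening.} We construct variables $z_i$, depending on $t$ and $y_i$, with $\frac12|y_i|\leq|z_i|\leq2|y_i|$ and
\begin{equation}\label{straight}
\dot z_i=h(|y_i|)\,b_i(t)\,(-e_1+E_i),\qquad c\leq b_i\leq C,\qquad|E_i|\leq\tfrac13,
\end{equation}
whenever $|y_i|$ and $|p_i-q_i|$ are small enough.

In case (i), let $Q$ be a periodic primitive of $q-\bar q$, let $O$ be an orthogonal matrix with $O\bar q=-|\bar q|e_1$, and set $z_i=O\bigl(y_i-h(|y_i|)Q(t+i\tau)\bigr)$. By \eqref{bike}, we get \eqref{straight} with $b_i=|\bar q|$ and $|E_i|\leq C|p_i-q_i|+Ch'(|y_i|)$. The last term is small because $\alpha>1$.

In case (ii), let $n=q/|q|$ and solve $\dot O=O(n\dot n^\top-\dot nn^\top)$, with $O(0)$ orthogonal and $O(0)n(0)=-e_1$. Then $O$ is orthogonal, $On\equiv-e_1$ and $\|\dot O\|\leq|\dot q|/|q|$. Set $z_i=O(t+i\tau)y_i$. By \eqref{bike} and \eqref{c2}, we get \eqref{straight} with $b_i=|q_i|$ and $|E_i|\leq\frac14+C|p_i-q_i|$.

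In both cases, $y_i\mapsto z_i$ is a homeomorphism near $0$. Write $z_i=(\varrho_i,z_i')\in\R\times\R^{d-1}$. In the cone $|z_i'|\leq\varrho_i$, $\varrho_i>0$, equation \eqref{straight} gives
\begin{equation}\label{cone}
-C\varrho_i^\alpha\leq\dot\varrho_i\leq-c\varrho_i^\alpha,\qquad\text{and}\qquad\frac d{dt}\bigl(|z_i'|-\varrho_i\bigr)>0\ \text{ if }|z_i'|=\varrho_i .
\end{equation}

\emph{Step 3. Initial data.} Let $\mathbb B$ be the closed unit ball of $\R^{d-1}$, let $\theta\in\mathbb B^N$ and let $\eps>0$ be small. Let $Y_i$ be the value of $y_i$ that corresponds to $z_i=\eps(1,\theta_i)$ at $t=0$. Fix a smooth function $\chi$, equal to $0$ near $-\tau$ and to $1$ near $0$, and prescribe
$$\xi_i(t)=-\chi(t)\bigl(Y_i+t\,h(|Y_i|)\,q_i(0)\bigr),\qquad-\tau\leq t\leq0 .$$
Then $y_i(0)=Y_i$, $p_i(0)=q_i(0)$ and $\|\xi_i\|_{C^2([-\tau,0])}\leq C\eps$. For $t>0$,
\begin{equation}\label{pq}
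\ddot\xi_i=(p_i-q_i)+(f_i-f_i^*),
\end{equation}
where $f_i^*=\ddot\gamma_i-q_i$ is the value of $f_i$ on the motion $(\gamma_j)$. In particular, $|\ddot\xi_i(0^+)|\leq C\eps$. Since $\psi\in C^1$, the local classical solution is unique and depends continuously on $\theta$.

\emph{Step 4. A priori estimates.} Fix a small $\delta>0$ and let $\eps\ll\delta$. Consider an interval $[0,t^*)$ on which the solution is classical and, for all $i$,
$$|z_i'|\leq\varrho_i\leq2\eps,\qquad|\dot\xi_i|,\ |\ddot\xi_i|\leq\delta .$$
From $\xi_{i+1}(t)-\xi_i(t)=y_i(t)+\int_{t-\tau}^t\dot\xi_{i+1}$, we get $|\xi_j(t-\tau)-\xi_i(t)|\leq C\delta$ for all $i,j$. As $\gamma$ is admissible, $c\leq|y_{ij}|\leq C$ for $j\neq i,i+1$. Hence $|f_i-f_i^*|\leq C\delta$ and $|\dot f_i|\leq C$, and \eqref{pq} gives $|p_i-q_i|\leq C\delta$. So \eqref{cone} holds if $\delta$ is small.

Let $H_n$ be the supremum of the $h(|y_i|)$ over $[n\tau,(n+1)\tau]\cap[0,t^*)$. Since $\varrho_i$ decreases from $\eps$, \eqref{cone} yields
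\begin{equation}\label{sum}
\sum_nH_n\leq C\sum_i\Bigl(\eps^\alpha+\int_0^{t^*}\varrho_i^\alpha\,dt\Bigr)\leq C\eps .
\end{equation}
On the $n$-th interval, by \eqref{bike},
\begin{equation}\label{vel}
|\dot\xi_i(t)-\dot\xi_{i+1}(t-\tau)|=|\dot y_i(t)|\leq CH_n .
\end{equation}
Hence $|\dot\xi_i|\leq C\eps$. Next, $\ddot\xi_i=p_i+f_i-\ddot\gamma_i$ is locally Lipschitz on $[0,t^*)$. Differentiating $p_i=\dot y_i/h(|y_i|)$, we find, a.e.,
$$\frac d{dt}\ddot\xi_i(t)=\frac{\ddot\xi_{i+1}(t-\tau)-\ddot\xi_i(t)}{h(|y_i(t)|)}+\mathcal R_i(t),\qquad|\mathcal R_i|\leq h'(|y_i|)|p_i|^2+|\dot f_i|+|\dddot\gamma_i|\leq C .$$
Let $A_n$ be the supremum of the $|\ddot\xi_j|$ up to time $n\tau$, including the values at $0^+$. On the $n$-th interval, $|\ddot\xi_i|$ decreases whenever it exceeds $A_n+CH_n$. Thus $A_{n+1}\leq A_n+CH_n$, and $|\ddot\xi_i|\leq C\eps$ by \eqref{sum}.

For small $\eps$, the bounds assumed on $\varrho_i$, $\dot\xi_i$ and $\ddot\xi_i$ are therefore strictly improved. Moreover, $\varrho_i$ cannot reach $0$ in finite time, by \eqref{cone} and $\alpha\geq1$. So the solution exists, is classical and obeys these estimates up to the first time $t(\theta)\in[0,\infty]$ at which $|z_i'|=\varrho_i$ for some $i$.

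\emph{Step 5. Shooting.} We use Wa\.zewski's retraction argument \cite{Waz}. Suppose that $t(\theta)<\infty$ for all $\theta$. The exit from the cone is transversal by \eqref{cone}, so $t(\theta)$ is continuous. It vanishes on the boundary of $\mathbb B^N$. Then
$$\theta\longmapsto\bigl(z_i'(t(\theta))/\varrho_i(t(\theta))\bigr)_{i=1}^N$$
is a retraction of $\mathbb B^N$ onto its boundary, which is impossible. Hence $t(\theta)=\infty$ for some $\theta$.

For this solution, $y_i\to0$ by \eqref{cone}. Since $v_{i+1}(t-\tau)-v_i(t)=\dot y_i(t)$, estimates \eqref{sum} and \eqref{vel} show that $v_i(s-i\tau+nN\tau)$ converges as $n\to\infty$, uniformly for $s\geq0$. The limit $V(s)$ is $N\tau$-periodic, is independent of $i$, and satisfies $|V-\dot\gamma|\leq C\eps$. It has zero mean, because
$$x_i(t-N\tau)-x_i(t)=\sum_{l=0}^{N-1}y_{i+l}(t-l\tau)\to0 .$$
So $\Gamma(s)=\gamma(0)+\int_0^sV$ is periodic, $\|\Gamma-\gamma\|_{C^1}\leq C\eps$, and $\Gamma$ is admissible for small $\eps$. Finally, the identity $x_{i+1}(t)-x_i(t)=y_i(t)+\int_{t-\tau}^tv_{i+1}$ gives the convergence of the relative positions. Thus the solution mills along $\Gamma$. \qed

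\section{Proof of Theorem \ref{var}}

The second assertion follows from the first one and from the theorem of \cite{Con} recalled in the Introduction. To prove the first, we rescale time so that $\tl<2<\tu$; this multiplies $\psi$ by a constant. Let $\eps>0$ be small. We look for $x_1=\lambda x$ and $x_2=-\lambda x$, and we rename $\psi(\lambda\,\cdot)$ as $\psi$. For small $\lambda>0$, we then have $\psi\geq1/\eps$ on $(0,1]$. The system reduces to
\begin{equation}\label{mirror}
\dot x=v,\qquad\dot v=\psi(|y|)\bigl(-v(\sigma)-v\bigr),\qquad y=-x(\sigma)-x .
\end{equation}
We take $x(t)=t+1$ for $t\leq0$, so that $|v|\leq1$ at all times. We construct $x$ and a continuous $\sigma$ together, keeping $y>0$.

Let $V_n=1-\eps+2^{-n}\eps$. The $n$-th \emph{run} will be an interval $J_n=[a_n,b_n]$ on which $(-1)^nv\geq V_n$. We use three ways of continuing $\sigma$ from the current time $t$.

\emph{Freeze.} Keep $\sigma$ constant.

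\emph{Sweep.} If $-x>x(t)$ on a past interval $[\sigma(t),s]$, move $\sigma$ linearly to $s$ in a very short time. Then $y$ stays bounded away from $0$, and $x$ and $v$ change as little as we wish.

\emph{Lock.} If $\sigma(t)$ is interior to $J_n$ and $y(t)=y_0$, define $\sigma\in J_n$ by $-x(\sigma)=x+y_0$. This is possible since $x$ is strictly monotone on $J_n$. Then \eqref{mirror} becomes an ordinary differential equation with the constant weight $\psi(y_0)$. As long as $\sigma\in J_n$,
$$(-1)^{n+1}v(t+s)\geq V_n-2e^{-\psi(y_0)s}.$$
So a new run $J_{n+1}$ begins after a transient whose duration tends to $0$ with $y_0$. If $y_0$ is small and $\sigma(t)$ is at a fixed distance from the ends of $J_n$, then $\sigma$ stays in $J_n$ during the transient.

Suppose that, for some even $n$, the solution is built up to time $b_n$ and that
\begin{equation}\label{ind}
x(b_n)=q\in(1-\eps,1],\qquad\sigma(b_n)<a_n,\qquad x<-q\ \text{ on }[\sigma(b_n),a_n].
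\end{equation}
This holds for $n=0$, with $J_0=[-2-\eps,0]$ and $\sigma(0)=-2-2\eps$. Choose $1-\eps<q'<p<q$.

\emph{The run to the left.} Sweep $\sigma$ to a time of $J_n$ at which $x$ is slightly less than $-q$, as \eqref{ind} allows. The gap $y$ is then as small as we wish. Lock, with a gap $y_0<q-p$ so small that $|x-q|<q-p$ on $[b_n,a_{n+1}]$. When $\sigma$ reaches $b_n$, we have $x=-q-y_0$. Then freeze: the gap increases and $v\leq-V_{n+1}$ persists. End the run $J_{n+1}$ when $x=-(2q-p)$.

\emph{The run to the right.} Let $s$ be the interior point of $J_{n+1}$ at which $x(s)=p$. Since $x<2q-p$ on $[b_n,s]$, we can sweep $\sigma$ to $s$. Then freeze. The gap $y=-p-x$ is $O(\eps)$, and
$$\dot y=-v,\qquad\dot v=\psi(y)\bigl(-v(s)-v\bigr),\qquad-v(s)\geq1-\eps .$$
As $\psi\geq1/\eps$ on $(0,1]$, the gap remains $O(\eps)$ and falls below any prescribed positive value within a time $O(\eps)$. Lock when it reaches a value $y_0<p-q'$ so small that $x<-q'$ during the transient. End the run $J_{n+2}$ when $x=q'$. At that time $x(\sigma)=-q'-y_0>-q$, so $\sigma$ is still in $J_{n+1}$. By construction, \eqref{ind} holds for $n+2$, with $q'$ in place of $q$.

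Each run goes from within $O(\eps)$ of one of the points $\pm1$ to within $O(\eps)$ of the other, at a speed in $[1-\eps,1]$. So it lasts $2+O(\eps)$, and consecutive runs are separated by transitions of length $O(\eps)$, with absolute implied constants. In particular, the induction defines a classical solution for all $t\geq0$. During a lock, $\sigma(t)$ is the time at which the previous run passed through $-x(t)-y_0$. At all other times, $t$ is within $O(\eps)$ of the end of a run and $\sigma(t)$ is within $O(\eps)$ of its beginning. Hence $t-\sigma(t)=2+O(\eps)$, and \eqref{delay} holds for small $\eps$. Finally, $d_V=2\lambda|v|\geq2\lambda(1-\eps)$ on every run. \qed

\end{document}
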